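# Trading Conversations for Bits in Multi-Agent Conversational Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-agent conversational bandit, $M$ agents with private arm sets learn a common preference vector in $\mathbb R^d$, and may also question the user about key terms from a public dictionary. The MACO algorithm of Dai et al. comes with separate guarantees on regret, communication and conversation frequency. We ask whether conversations can be exchanged for uploaded bits, and we determine the rate. With $B$ uploaded bits and $Q$ conversations over $T$ rounds, and a dictionary of coverage $\beta$, the minimax regret is
$$\widetilde\Theta\Big(M\sqrt{dT/N}\Big),\qquad N=1+\min\{M,\,B/d\}+\beta^2\min\{Q/T,\,B\},$$
once $B$ exceeds about $d^2$. When the last term of $N$ dominates, about $d$ bits suffice for this rate. The lower bound holds for all budgets and all interactive protocols, even with free downloads. For constant $\beta$, centralized regret therefore costs $\widetilde\Theta(M+d)$ uploaded bits if agents converse in every round, compared with $O(d^2M\log T)$ scalars for MACO. It costs $\widetilde\Omega(Md)$ bits if conversations are rare.

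## 1 Introduction

Conversational bandits let a learner ask about key terms, such as "humorous tone", in addition to observing rewards (Zhang et al. 2020). Li, Liu and Lui (2024) and Dai et al. (2025) study a version with many devices, each holding its own candidate responses. The MACO algorithm of Dai et al. aims at the centralized regret $\widetilde O(\sqrt{dMT})$. It uploads $O(d^2M\log T)$ scalars and may converse in a constant fraction of the rounds.

One question per round at most doubles the number of observations, so conversations cannot improve this worst-case rate. Key terms do differ from arms in another way: **they are public**. An answer about a key term means the same thing to every agent, whereas a reward is of little use to others unless the arm is also described. This suggests that conversations can replace communication. Three obstacles stand in the way of making that precise.

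❶ The $\Omega(dM)$ communication bound of Amani et al. (2023) counts the bits that agents *receive*. It does not show that any agent must *send* many bits. When the arm set is shared, short uploads do suffice (Wang et al. 2020).

❷ Standard lower bounds for distributed estimation assume passively drawn samples. Here an agent sees all its arms and chooses what to measure, possibly on instructions from the server.

❸ With polynomially many arms, naming the best arm takes only $O(\log d)$ bits. Poor estimation of the preference vector therefore does not by itself imply large regret.

Our contributions are as follows.

- **Model Formulation.** We place joint budgets on uploads and conversations, with unrestricted interaction and free downloads.
- **Algorithm Design.** We give two protocols. One shares an agent's conversations for polylogarithmically many bits. The other shares its arm pulls for about $d$ bits.
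- **Theoretical Analysis.** Our main result is that no protocol beats these two prices by more than logarithmic factors. This gives the upload cost of centralized regret, and shows that a nearly constant conversation frequency is necessary to achieve that cost.

## 2 System Model

Norms are Euclidean, $\|x\|_V^2=x^{\mathsf T}Vx$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Multi-Agent Conversational Bandits

Agent $m\in[M]$ has a fixed set $\mathcal A_m$ of at most $A$ unit vectors in $\mathbb R^d$, known only to itself. The key terms form a public compact set $\mathcal K$ of unit vectors. The unknown preference vector satisfies $\|\theta\|\le1$.

In each of $T$ rounds, every agent pulls an arm and may ask about one key term. Either action on a vector $z$ returns $\langle z,\theta\rangle$ plus independent, centered, 1-subgaussian noise. If agent $m$ pulls $x_{m,t}$ in round $t$, the regret is
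$$R=\sum_{m=1}^M\sum_{t=1}^T\Big(\max_{x\in\mathcal A_m}\langle x,\theta\rangle-\langle x_{m,t},\theta\rangle\Big).$$
We use the coverage condition of Dai et al., with $\beta\in(0,1]$.

**Condition 1 (Coverage).** $\max_{k\in\mathcal K}\langle k,v\rangle\ge\beta$ for every unit vector $v$.

### 2.2 Communication Model

Before each round, the server polls the agents cyclically. A polled agent uploads one bit or stays silent, and polling ends after $M$ consecutive silences. Silence and downloads are free, so we may assume that everyone sees every upload at once. Public and private randomness are allowed.

A *$(B,Q)$-protocol* uploads at most $B$ bits and asks at most $Q\le MT$ questions in total, whatever the arms and observations are. Define
$$R^*(B,Q)=\sup_{\mathcal K}\ \inf_{(B,Q)\text{-protocols}}\ \sup_{\text{instances}}\ \mathbb E R,$$
where $\mathcal K$ ranges over dictionaries satisfying Condition 1. We write $\ell=\log(AdMT)$, and tildes hide powers of $\ell$.

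## 3 Algorithm Design

Both protocols work in phases and take a number $s\in[M]$ of speakers. Uploaded numbers are clipped to $[-\Lambda,\Lambda]$ and rounded toward zero to multiples of $1/\Lambda$, where $\Lambda=(AdMT)^{10}$. Each number then takes $O(\ell)$ bits.

### 3.1 Key-Term Relay

Condition 1 says that the convex hull of $\mathcal K$ contains the ball of radius $\beta$. For each $j\in[d]$, fix a finitely supported distribution $\mu_j$ on $\mathcal K$ with mean $\beta e_j$.

> **Algorithm 1.** Phases have lengths $u=1,2,4,\dots$. Every agent pulls its best arm under the latest estimate $\hat\theta$, initially $0$. In a phase with $g=\lfloor su/d\rfloor\ge1$:
>
> 1. List the $su$ question slots of agents $1,\dots,s$, agent by agent. Cut the first $dg$ slots into $d$ consecutive blocks of length $g$.
> 2. In each slot of block $j$, ask about a fresh key term drawn from $\mu_j$.
> 3. After the phase, each speaker uploads the sum of its answers in each block that it meets.
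> 4. Set $\hat\theta_j$ to the total for block $j$ divided by $\beta g$.

### 3.2 Arm Relay

The second protocol asks no questions. Each agent keeps an active set, initially $\mathcal A_m$, and uses rounded copies of its arms in all computations. Let $h=\lceil1+\log T\rceil$.

> **Algorithm 2.** Phases have lengths $hu$ for $u=1,2,4,\dots$.
>
> A *turn* of an agent on a matrix $V$ repeats the following for $j=1,2,\dots$. Choose the active arm $x$ maximizing $w=\|x\|_{V^{-1}}$. Schedule $n_j=\lfloor u/j\rfloor$ pulls of $x$ and add $n_jxx^{\mathsf T}$ to $V$. End the turn if $n_jw^2\le1$.
>
> In each phase:
>
> 1. Set $V=I$. Publicly draw a uniform ordering of the agents and a uniform $J\in[s]$.
> 2. The first $J-1$ agents are the speakers. They take successive turns on $V$ and upload the arms they choose.
> 3. Every other agent $m$ takes a turn on a private copy $V_m$ of the resulting $V$. For speakers, set $V_m=V$.
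> 4. All agents make their scheduled pulls and fill the phase with any active arm. Speakers upload their reward sums.
> 5. Agent $m$ computes the ridge estimate $V_m^{-1}\sum xy$ from the pulls counted in $V_m$. It discards active arms whose estimate is more than $2\varepsilon_m$ below the best, where $\varepsilon_m=C\sqrt\ell\max_{x\text{ active}}\|x\|_{V_m^{-1}}+1/T$.

### 3.3 Comparison with MACO

MACO fits key terms to the weak eigendirections of each private information matrix, and uploads eigenvectors and Gram matrices. Algorithm 1 uses one public design, so its uploads do not depend on the arms at all. It also uses Condition 1 through mixtures of key terms. We therefore do not need Lemma 1 of Dai et al., whose proof omits the cross terms of an outer product.

## 4 Performance Analysis

Throughout, $d$ exceeds an absolute constant, $A\ge d^3$, and $T\ge\max\{d^2,M\}$. The *effective number of agents* is
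$$N=1+\min\{M,B/d\}+\beta^2\min\{Q/T,B\}.$$

**Theorem 1 (Regret Bounds).**

1. **Upper bound.** If $B\ge Cd^2\ell^3$, then $R^*=\widetilde O(M\sqrt{dT/N})$. If $B\ge Cd\ell^2$, the same holds with $N$ replaced by $1+\beta^2\min\{Q/T,B\}$. For all budgets, $R^*=\widetilde O(M\sqrt{dT})$.
2. **Lower bound.** For all budgets, $R^*\ge c\ell^{-2}M\sqrt{dT/N}$. If $B\le cd/\ell^3$, then $R^*\ge c\ell^{-1}M\sqrt{dT}$.

**Remark 1.** Suppose that $M\ge d^2$, that agents upload $b\ge C\ell^3$ bits on average, and that they converse in a fraction $q$ of the rounds. Then
$$R^*=\widetilde\Theta\left(\sqrt{\frac{dMT}{\min\{1,\ b/d+\beta^2q\}}}\right).$$
A conversation frequency of $q$ is thus worth $\beta^2qd$ bits per agent.

**Remark 2.** For constant $\beta$ and $Q=MT$, the bounds determine the regret at every budget outside a logarithmic window around $B=d$. Below that window, collaboration gains only logarithmic factors. Above it, the regret is $\widetilde\Theta(M\sqrt{dT/\min\{M,B\}})$.

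**Theorem 2 (Upload Cost).** With $Q=MT$, regret $O(\beta^{-1}\sqrt{dMT\ell})$ is achievable with $O((M+d)\ell^2)$ uploaded bits. Conversely, let $\rho\ge1$ and $M\ge C\rho^2\ell^4$. If $R^*(B,Q)\le\rho\sqrt{dMT}$, then
$$B\ge c\Big(\frac{M}{\rho^2\ell^4}+\frac d{\ell^3}\Big).$$

**Remark 3.** The upper bound only needs $\beta e_1,\dots,\beta e_d\in\operatorname{conv}\mathcal K$. A dictionary containing an orthonormal basis therefore achieves it with $\beta=1$. The proof of the converse applies to every dictionary.

**Theorem 3 (Conversation Frequency).** Let $\rho\ge1$ and $M\ge C\rho^2\ell^4$. If $R^*(B,Q)\le\rho\sqrt{dMT}$, then
$$\frac{B}{Md}+\beta^2\frac{Q}{MT}\ge\frac{c}{\rho^2\ell^4}.$$

**Remark 4.** This covers adaptively triggered conversations as well as fixed schedules. If the conversation frequency is polynomially small, as it is for the common logarithmic schedule, near-centralized regret needs $\widetilde\Omega(Md)$ bits. Frequent conversation thus saves a factor $\widetilde\Omega(\min\{M,d\})$ in uploads.

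## 5 Related Work

For heterogeneous fixed arm sets, Huang et al. (2021) use communication that grows with $A$. Li, Liu and Lui (2024) and Dai et al. (2025) use conversations and $O(d^2M\log T)$ scalars, and neither proves a communication lower bound. For a shared arm set, Wang et al. (2020) divide a common design among the agents. Algorithm 1 applies their idea to the dictionary. Algorithm 2 uses the log-determinant potential of Abbasi-Yadkori et al. (2011), and its cost resembles that of distributed regression (Ghadiri et al. 2024). We include it to show that the lower bound is tight.

The closest lower bound is that of Amani et al. (2023), discussed above. Salgia and Zhao (2023) use $O(d\log T)$ uploaded bits per agent when all agents act on the unit ball. Mitra, Hassani and Pappas (2022) limit only the uplink, for a single agent. Hanna, Yang and Fragouli (2022) show that contexts redrawn in each round from a known distribution need not be uploaded, with regret linear in $d$. Our hard arms also come from a known distribution, but they stay fixed and the target regret scales as $\sqrt d$.

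Our proof builds on the Fisher-information method of Barnes, Han and Özgür (2020), which we extend to adaptively chosen private measurements. Bounding mutual information by Fisher information goes back to Efroimovich (1979). The use of optimal transport to control the mass of a random spherical cap follows Liu, Mohanty, Schramm and Yang (2022).

## 6 Conclusion and Future Work

Public key terms lower the price of sharing one agent's data from about $d$ bits to polylogarithmically many, and both prices are optimal up to logarithms. Our protocols only need the server to relay uploads, so the results also hold if each broadcast bit is charged once. We do not characterize the cost when downloads are charged per recipient.

One regime is not settled here. When $d\ll B\ll d^2$ and the arm term dominates $N$, our lower bound holds but we have no matching protocol.

## Appendix A: Proofs

### A.1 Facts

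**Fact 1 (Change of measure).** $\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. In particular, $\mathbb E[f\mid E]\le\log(1/\Pr E)+\log\mathbb Ee^f$ for an event $E$. If $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2r/2}$ for all real $\lambda$, then $\mathbb E[\zeta\mid E]^2\le2r\log(1/\Pr E)$.

**Fact 2 (Talagrand 1996; Gross 1975).** Let $\gamma=\mathcal N(0,\tau^2I_n)$, let $\nu$ have a smooth positive density, and let $W_2$ be the quadratic Wasserstein distance. Then
$$\frac{W_2(\nu,\gamma)^2}{2\tau^2}\le\mathrm{KL}(\nu\|\gamma)\le\frac{\tau^2}2\int\Big\|\nabla\log\frac{d\nu}{d\gamma}\Big\|^2d\nu .$$

**Fact 3.** A coordinate of a uniform point on $S^{n-1}$ has density $f(t)\propto(1-t^2)^{(n-3)/2}$ and upper tail $F(t)\le e^{-nt^2/2}$ for $t\ge0$. For $\theta\sim\gamma$, we have $\Pr[\|\theta\|>2\tau\sqrt n]\le e^{-n/2}$, $\Pr[\|\theta\|<\tau\sqrt n/2]=o(1)$, and $\mathbb E\|\theta\|^{-2}=1/(\tau^2(n-2))$.

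### A.2 Proof of the Upper Bound in Theorem 1

**Lemma 1.** Algorithm 1 asks at most $sT$ questions, uploads $O((s+d)\ell^2)$ bits, and has expected regret $O(M\sqrt{dT\ell/(\beta^2s)})$.

*Proof.* There are $O(\ell)$ phases. In each, at most $s+d$ pairs of an agent and a block intersect. This gives the budgets.

An answer in block $j$ has mean $\beta\theta_j$ and variance proxy $2$. Before clipping and rounding, $\langle x,\hat\theta-\theta\rangle$ therefore has variance proxy $2/(\beta^2g)$ for every unit $x$. Rounding adds at most $s\sqrt d/(\Lambda\beta g)$. With probability $1-1/(MT)$, nothing is clipped and the error is $O(\sqrt{\ell/(\beta^2g)})$ for all arms and phases.

After a phase of length $u$, each pull then has regret $O(\sqrt{d\ell/(\beta^2su)})$. This bound is trivially true when $su<d$. Summing over phases proves the claim, and the first round is absorbed because $T\ge s$. ∎

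**Lemma 2.** Algorithm 2 uploads $O((s+d)d\ell^3)$ bits, and none if $s=1$. Its expected regret is $O(M\sqrt{dT\ell^3/s})$.

*Proof.* The schedule fits in the phase because $\sum_j\lfloor u/j\rfloor\le hu$.

Consider a turn with $k$ steps that raises $\log\det V$ by $\Delta$. Every step but the last at least doubles the determinant, so $k-1\le\Delta/\log2$. We claim that after the turn,
$$\|x\|_{V^{-1}}^2\le6\Delta/u\quad\text{for all active }x.\tag{1}$$
It suffices to bound the last value of $w^2$. If $k=1$, then $uw^2\le1$, so $\Delta=\log(1+uw^2)\ge uw^2\log2$. If $k\ge2$, then $w^2\le2k/u$. This follows from $n_k\ge u/(2k)$ when $k\le u$, and from $w\le1$ otherwise. Since $k\le2\Delta/\log2$, we obtain (1).

Fix a phase and condition on the past. Imagine that all of the first $s$ agents take public turns, with increments $\Delta^{(1)},\dots,\Delta^{(s)}$. These sum to at most $D=d\log(1+MhT)=O(d\ell)$. So at most $s+D/\log2$ arms are uploaded per phase, which gives the bit count.

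Let $\Delta_m$ be the increment in agent $m$'s actual turn. The speakers contribute at most $\sqrt{sD}\le M\sqrt{D/s}$ to $\sum_m\sqrt{\Delta_m}$. Given $J$ and the ordered speakers, the agent in position $J$ is uniform among the rest, and its increment is $\Delta^{(J)}$. The other agents therefore contribute at most $M\,\mathbb E\sqrt{\Delta^{(J)}}\le M\sqrt{D/s}$ in expectation. By (1),
$$\mathbb E\sum_m\varepsilon_m\le CM\sqrt{\ell D/(su)}+M/T.\tag{2}$$

The schedule is fixed before the phase's noise is drawn. The error in the estimated mean of $x$ has three parts: a term with variance proxy $\|x\|_{V_m^{-1}}^2$, a ridge bias of at most $\|x\|_{V_m^{-1}}$, and a rounding error of $O(MT\sqrt d/\Lambda)\le1/T$. With probability $1-1/(MT)$, nothing is clipped and all errors on active arms are at most $\varepsilon_m$.

On this event the best arms survive, and every survivor has gap at most $4\varepsilon_m$. Multiply (2) by $4$ and by the length $2hu$ of the next phase, and sum over phases. The first phase costs at most $2Mh$, which is absorbed. ∎

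Algorithm 2 with $s=1$ gives $\widetilde O(M\sqrt{dT})$. Under the respective conditions on $B$, we may also run Algorithm 1 with $s=\lfloor\min\{Q/T,cB/\ell^2\}\rfloor$ if this is positive, or Algorithm 2 with $s=\lfloor\min\{M,cB/(d\ell^3)\}\rfloor$. The best of these choices proves the upper bound. ∎

### A.3 Proof of the Lower Bound in Theorem 1

The transcript $\Pi$ is the list of triples (round, sender, bit), and it determines all the silences. It takes at most $e^H$ values, where $H=B\log(2MT+1)\le B\ell$.

**Large budgets.** Suppose that $H>Md$. Then $N\ge M/\ell$, and the standard centralized bound suffices. Give every agent the arms $e_1,\dots,e_d$, with standard Gaussian noise. Let $P_a$ be the law of the run under $\theta=\Delta e_a$, where $\Delta^2=d/(8MT)$, and let $P_0$ be the law under $\theta=0$.

There are at most $2MT$ unit measurements, so $\sum_a\mathrm{KL}(P_0\|P_a)\le\Delta^2MT=d/8$. By Pinsker's inequality, the expected fraction of pulls of $e_a$ under $P_a$, averaged over $a$, is at most $1/d+1/4$. Some $a$ thus gives regret $\Omega(\sqrt{dMT})$. From now on assume $H\le Md$.

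**The instance.** Let $n=d-1$, let $P$ project onto the first $n$ coordinates, and set
$$\mathcal K=\{k:\|k\|=1,\ \|Pk\|\le\beta\}.$$
Every unit vector is within angle $\pi/2-\arcsin\beta$ of $\mathcal K$, so Condition 1 holds. (For $\beta<1$, a finite dictionary is obtained by replacing $\beta$ here with $\min\{1,2\beta\}$ and taking a fine net. Only constants change.)

Draw $\theta\sim\gamma=\mathcal N(0,\tau^2I_n)$ in the range of $P$. Independently, give each agent $L=n^3$ independent uniform arms on $S^{n-1}$. The noise is standard Gaussian. The only property of $\mathcal K$ that we use is that a question measures a vector in $\mathbb R^n$ of norm at most $\beta$. Fix the public randomness.

**Stand-alone runs.** For a fixed transcript $\pi$, run agent $m$ alone for all $T$ rounds, showing it the successive prefixes of $\pi$. Let $E_{m,\pi}$ be the event that it answers every poll as $\pi$ prescribes. Let $p_m(\pi,\theta)$ be the probability of this event over the agent's arms, private randomness and noise. Then
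$$\Pr[\Pi=\pi\mid\theta]=\prod_mp_m(\pi,\theta).$$
Given $\theta$ and $\Pi=\pi$, the true runs are independent stand-alone runs conditioned on the events $E_{m,\pi}$. Write $\iota_m=\log(1/p_m(\Pi,\theta))$. The quantity $\sum_m\mathbb E_\theta\iota_m$ is the entropy of $\Pi$ at $\theta$, so
$$\sum_m\mathbb E_\theta\,\iota_m\le H.\tag{3}$$

Summing over agent $m$'s measured vectors $z$, with observations $y$ and noises $\eta$, define
$$G_m=\sum zz^{\mathsf T},\qquad v_m=\sum yz,\qquad S_m=\sum\eta z=v_m-G_m\theta .$$
Then $\operatorname{tr}G_m\le2T$. The likelihood of a stand-alone run relative to $\theta=0$ is $\exp(\langle v_m,\theta\rangle-\frac12\theta^{\mathsf T}G_m\theta)$. Hence $p_m(\pi,\cdot)$ is either identically zero, in which case we discard $\pi$, or smooth and positive with
$$\sigma_m:=\nabla_\theta\log p_m(\pi,\theta)=\mathbb E_\theta[S_m\mid E_{m,\pi}].$$

**Lemma 3 (Fisher Information of the Transcript).** For every $\theta$ and every set $I$ of agents, $\mathbb E_\theta\|\sum_{m\in I}\sigma_m\|^2\le C\ell^2TN$.

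*Proof.* If each agent is given its own parameter $\theta_m$, we still have $\sum_\pi\prod_mp_m(\pi,\theta_m)=1$. Differentiating in two different parameters shows that $\mathbb E_\theta\langle\sigma_m,\sigma_{m'}\rangle=0$ for $m\ne m'$. It remains to bound $\sum_m\mathbb E_\theta\|\sigma_m\|^2$.

Jensen's inequality bounds this sum by $\sum_m\mathbb E_\theta\|S_m\|^2\le2MT$, which suffices if $B/d\ge M$. Otherwise, split $S_m$ and $\sigma_m$ into key-term and arm parts.

*Key terms.* Jensen's inequality gives $\sum_m\mathbb E_\theta\|\sigma_m^{\rm key}\|^2\le\beta^2Q$. In a stand-alone run, the component of $S_m^{\rm key}$ in any fixed direction is a martingale with Gaussian increments and total variance at most $\beta^2T$. Fact 1 gives $\|\sigma_m^{\rm key}\|^2\le2\beta^2T\iota_m$. By (3),
$$\sum_m\mathbb E_\theta\|\sigma^{\rm key}_m\|^2\le\beta^2\min\{Q,2TH\}.\tag{4}$$

*Arms.* Fix $m$ and $\pi$, and let $e$ be a unit vector along $\sigma_m^{\rm arm}$. In the stand-alone run $e$ is deterministic, so the variables $\xi_a=\langle e,x_a\rangle$ for the agent's arms $x_a$ are independent. Let $Z_a$ be the total noise on pulls of arm $a$. Then $\langle e,S_m^{\rm arm}\rangle=\sum_a\xi_aZ_a$. Call $a$ *heavy* if $n\xi_a^2>4\ell$, and *light* otherwise.

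Given the arms, the light pulls form a martingale with Gaussian increments and total variance at most $4\ell T/n$. By Fact 1, the square of its mean given $E_{m,\pi}$ is at most $8\ell T\iota_m/n$.

For the heavy arms, put $U=\sum_{a\text{ heavy}}\xi_a^2$. Integrating the tail in Fact 3 gives $\mathbb E[e^{n\xi_a^2/4};\,a\text{ heavy}]\le4e^{-\ell}$. Therefore $\log\mathbb Ee^{nU/4}\le4Le^{-\ell}\le1/M$, and Fact 1 yields
$$\mathbb E[U\mid E_{m,\pi}]\le4(\iota_m+1/M)/n.$$
Let $\mathcal G$ be the event $\sum_aZ_a^2\le12\ell T$. On $\mathcal G$, the square of the heavy sum is at most $12\ell TU$. Off $\mathcal G$, it is at most $(\sum_t|\eta_t|)^2$, where $\eta_t$ is the noise of the $t$-th pull.

The last bound does not involve $e$, so we may average it over $\pi$ and evaluate it in the true run. The first $i$ noises of a given arm sum to more than $\sqrt{12\ell i}$ in absolute value with probability at most $2e^{-6\ell}$. A union bound gives $\Pr[\mathcal G^c]\le2e^{-5\ell}$. By Cauchy–Schwarz,
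$$\mathbb E_\theta\Big[\Big(\sum_t|\eta_t|\Big)^2;\ \mathcal G^c\Big]\le\sqrt6\,T^2e^{-5\ell/2}\le1/M.$$

Combining the three pieces with (3),
$$\sum_m\mathbb E_\theta\|\sigma^{\rm arm}_m\|^2\le3\Big(\frac{8\ell TH}n+\frac{48\ell T(H+1)}n+1\Big).\tag{5}$$
The lemma follows from (4), (5) and $H\le B\ell$. ∎

Let $Y_m$ consist of agent $m$'s arms, private randomness and all its observations. Let $\nu_m$ be the posterior of $\theta$ given $(\Pi,Y_m)$, so that
$$\frac{d\nu_m}{d\gamma}(\theta)\ \propto\ \exp\Big(\langle v_m,\theta\rangle-\tfrac12\theta^{\mathsf T}G_m\theta\Big)\prod_{m'\ne m}p_{m'}(\Pi,\theta).\tag{6}$$
Put $\mathcal I_m=\mathbb E\,\mathrm{KL}(\nu_m\|\gamma)$.

**Lemma 4 (Information Available to an Agent).** For every $m$,
$$\mathcal I_m\le C\tau^2\ell^2TN\qquad\text{and}\qquad\mathcal I_m\le H+\sqrt{nH}+\tau^2T.$$

*Proof.* The logarithmic gradient of (6) at the true $\theta$ is $S_m+\sum_{m'\ne m}\sigma_{m'}$. The first bound follows from Fact 2, Lemma 3 and $\mathbb E\|S_m\|^2\le2T$.

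For the second, let $P^\pi$ be the law of $(\theta,Y_m)$ given $\Pi=\pi$. Let $\bar P^\pi$ be its law in the stand-alone run with $\theta\sim\gamma$. Then $dP^\pi/d\bar P^\pi\le1/\Pr[\Pi=\pi]$, so $\mathbb E\,\mathrm{KL}(P^\Pi\|\bar P^\Pi)\le H$.

Under $\bar P^\pi$, the posterior $\bar\nu$ is Gaussian with precision $\tau^{-2}I+G_m$. Let $\chi$ be the squared distance from $\theta$ to the mean of $\bar\nu$, measured in this precision. Then
$$\log\frac{d\bar\nu}{d\gamma}(\theta)=\tfrac12\log\det(I+\tau^2G_m)+\tfrac12\big(\|\theta\|^2/\tau^2-\chi\big).$$
The first term is at most $\tau^2T$, and $\mathbb E\|\theta\|^2/\tau^2=n$.

Under $\bar P^\pi$, the variable $\chi$ is $\chi^2_n$, so $\mathbb E_{\bar P^\pi}e^{\lambda(n-\chi)}\le e^{n\lambda^2}$ for $\lambda\ge0$. Apply Fact 1, average over $\pi$ and optimize $\lambda$. This gives $\mathbb E(n-\chi)\le2\sqrt{nH}$ in the true run.

Finally, the chain rule gives $\mathbb E\log(d\nu_m/d\bar\nu)(\theta)\le\mathbb E\,\mathrm{KL}(P^\Pi\|\bar P^\Pi)\le H$. Adding these bounds completes the proof. ∎

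Let $\kappa=1/L$, and define $t_1<t_2$ by $F(t_1)=\kappa$ and $F(t_2)=\kappa/2$. For a unit vector $x$, let
$$\mathcal C_x=\{\theta:\langle x,\theta\rangle\ge t_1\|\theta\|\}.$$
This is the cone of preferences under which $x$ is a top arm, and $\gamma(\mathcal C_x)=\kappa$.

**Lemma 5 (Caps).** We have $t_2-t_1\ge c/\sqrt{n\log n}$. If $\theta,\theta'$ make angle $\alpha$ and $x$ is uniform, then $\mathcal C_x$ contains exactly one of them with probability at most $C\alpha\kappa\sqrt{\log n}$.

*Proof.* Let $t_*=3\sqrt{\log n/n}$. Fact 3 gives $0\le t_1<t_2\le t_*$. For large $n$, we have $|(\log f)'|\le4nt_*$ on $[0,2t_*]$. Integrating $f$ over $[t,t+1/(4nt_*)]$ shows that
$$f(t)\le C\sqrt{n\log n}\,F(t)\qquad(0\le t\le t_*).$$
The first claim follows because $\int_{t_1}^{t_2}f/F=\log2$.

For the second, move a unit vector along the arc between the directions of $\theta$ and $\theta'$. By Rice's formula, the expected number of times its inner product with $x$ crosses $t_1$ is
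$$\alpha f(t_1)\,\mathbb E\big[|\langle x,e_2\rangle|\ \big|\ \langle x,e_1\rangle=t_1\big]\le\alpha f(t_1)/\sqrt{n-1}.$$
The event in question requires at least one crossing. ∎

**Lemma 6 (From Information to Regret).** There is an absolute $c_0>0$ with the following property. If $\tau^2T\le n$ and $\mathcal I_m\le c_0n/\log n$ for all $m$, then
$$\mathbb E\big[R;\ \|\theta\|\le2\tau\sqrt n\big]\ge c\,\tau MT/\sqrt{\log n}.$$

*Proof.* Define $\varphi(\nu,x)=(1-\nu(\mathcal C_x)/\kappa)_+\in[0,1]$. All $o(1)$ terms below depend only on $n$.

*Step 1: an independent arm.* Let $x'$ be uniform and independent of the run. Couple $\theta\sim\nu_m$ and $\theta'\sim\gamma$ optimally for $W_2$. Their angle is at most $4\|\theta-\theta'\|/\|\theta'\|$. By Cauchy–Schwarz and Facts 2 and 3, its expectation is at most $4\sqrt{2\mathcal I_m/(n-2)}$. For small $c_0$, Lemma 5 gives
$$\mathbb E\varphi(\nu_m,x')\le\kappa^{-1}\mathbb E|\nu_m(\mathcal C_{x'})-\gamma(\mathcal C_{x'})|\le C\sqrt{c_0}\le0.01 .$$

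*Step 2: the agent's own arms.* We show that $\nu_m$ is nearly independent of a typical arm. Round the entries of $\tau v_m$ and $\tau^2G_m$ to multiples of $n^{-10}$, and let $\Xi_m$ consist of these numbers and $\Pi$. Define $\tilde\nu_m$ by (6) with the rounded values, restricted to the ball $\|\theta\|\le2\tau\sqrt n$. It is a function of $\Xi_m$.

On this ball, rounding changes the exponent by $O(n^{-8})$. The expected posterior mass outside the ball is at most $e^{-n/2}$. Thus $\mathbb E\,\mathrm{TV}(\nu_m,\tilde\nu_m)=o(\kappa)$, and replacing $\nu_m$ by $\tilde\nu_m$ changes any expectation of $\varphi$ by $o(1)$.

Since $\tau^2T\le n$, each rounded entry has second moment polynomial in $n$, and hence entropy $O(\log n)$. Let $X_m=(x_{m}^1,\dots,x_m^L)$ be the agent's arms. They are independent of $\theta$. Given $(\theta,\Pi)$, their law is obtained by conditioning on an event of probability $e^{-\iota_m}$. So $I(X_m;\Pi)\le I(X_m;\Pi\mid\theta)\le\mathbb E\iota_m$. Because the arms are mutually independent,
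$$\sum_aI(x_m^a;\Xi_m)\le I(X_m;\Xi_m)\le\mathbb E\iota_m+O(n^2\log n).$$
By (3), $H\le Md$ and $L=n^3$, the average of $I(x_m^a;\Xi_m)$ over $(m,a)$ is $o(1)$. Pinsker's inequality now lets us replace $x'$ in Step 1 by $x_m^a$:
$$\frac1{ML}\sum_{m,a}\mathbb E\varphi(\nu_m,x_m^a)\le0.02.\tag{7}$$

*Step 3: the pulled arm.* Since $x_m^a$ is part of $Y_m$ and independent of $\theta$, we have $\mathbb E\nu_m(\mathcal C_{x_m^a})=\kappa$. The positive and negative parts of $\nu_m(\mathcal C_{x_m^a})-\kappa$ therefore have the same mean, namely $\kappa\,\mathbb E\varphi(\nu_m,x_m^a)$. The arm $x_{m,t}$ is a function of $(\Pi,Y_m)$, so
$$\Pr[\theta\in\mathcal C_{x_{m,t}}]=\mathbb E\nu_m(\mathcal C_{x_{m,t}})\le\kappa+\sum_a\mathbb E\big(\nu_m(\mathcal C_{x_m^a})-\kappa\big)_+=\kappa+\frac1L\sum_a\mathbb E\varphi(\nu_m,x_m^a).$$
By (7), this is at most $0.03$ on average over $m$, in every round $t$.

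On the other hand, agent $m$ has an arm of mean at least $t_2\|\theta\|$ with probability $1-(1-\kappa/2)^L>0.39$. Also, $\tau\sqrt n/2\le\|\theta\|\le2\tau\sqrt n$ with probability at least $0.99$. For a uniformly chosen agent, both events hold and $\theta\notin\mathcal C_{x_{m,t}}$ with probability at least $1/3$. The pull then has regret at least $(t_2-t_1)\tau\sqrt n/2$, and Lemma 5 completes the proof. ∎

**Choice of $\tau$.** Take $\tau^2=c_1n/(\ell^2TN\log n)$ with $c_1$ small. The first bound of Lemma 4 verifies the hypothesis of Lemma 6. Since $T\ge d^2$, we have $2\tau\sqrt n\le1$, so Lemma 6 counts only admissible $\theta$. It holds for every value of the public randomness. Hence
$$R^*\ge\frac{c}{\ell\log n}M\sqrt{dT/N}\ge c\ell^{-2}M\sqrt{dT/N}.$$

If $B\le cd/\ell^3$, then $H\le c_1n/\log^2n$. Take $\tau^2=c_1n/(T\log n)$ instead. The second bound of Lemma 4 gives $\mathcal I_m\le(2c_1+\sqrt{c_1})\,n/\log n$, and Lemma 6 gives $R^*\ge cM\sqrt{dT}/\log n$. ∎

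### A.4 Proofs of Theorems 2 and 3

The upper bound in Theorem 2 is Lemma 1 with $s=M$.

Now suppose that $R^*\le\rho\sqrt{dMT}$. Theorem 1 gives $N\ge cM/(\rho^2\ell^4)$. Since $M\ge C\rho^2\ell^4$, the same bound holds for $N-1$ with a smaller constant. Theorem 3 follows from $N-1\le B/d+\beta^2Q/T$.

Similarly, $N-1\le2B$ gives $B\ge cM/(\rho^2\ell^4)$. If $B\le cd/\ell^3$, then Theorem 1 gives $R^*\ge c\ell^{-1}M\sqrt{dT}>\rho\sqrt{dMT}$, a contradiction. This proves Theorem 2. ∎
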